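\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}
\title{Consistency of the BIC for the order of a misspecified finite mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite mixtures are routinely fitted to data that no finite mixture generated. Nguyen and Nguyen (2025) showed that information criteria then select some Kullback--Leibler optimal order, and asked whether penalties on the scale of the BIC select the smallest one. We answer this question, with almost sure convergence and with no upper bound on the order. For multivariate Gaussian mixtures constrained only by a lower bound on the covariances, the ordinary BIC converges to the smallest optimal order, finite or infinite, under \emph{every} data distribution. For general, possibly non-differentiable, components on a compact parameter set, the answer depends on the moments of a Lipschitz envelope. Any positive moment suffices for the $\nu$-BIC and $\epsilon$-BIC. Two moments and an identifiability condition suffice for the ordinary BIC. The number two is sharp: with fewer moments, any multiple of the BIC can fail for Gaussian location mixtures. With no moments, any vanishing penalty can fail. Finally, for a generic compactly supported density the optimal Gaussian order is finite, and even the AIC is consistent.
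\end{abstract}

\section{Introduction}

Finite mixtures are a standard description of heterogeneous data, and their number of components is most often chosen by the Bayesian information criterion (BIC) of Schwarz (1978); see McLachlan and Peel (2000) and Fraley and Raftery (2002). Few users believe that the components have exactly the assumed shape, but the consistency theorems behind the practice require it. We determine what the BIC estimates without this requirement.

Let $X_1,X_2,\dots$ be independent with a common law $P$ on $\mathbb X$. Let $\phi_\theta=\phi(\cdot;\theta)$, $\theta\in\T\subset\R^m$, be positive densities with respect to a measure $\mathfrak m$, and put
\[
\M_k=\Big\{\sum_{z=1}^k\pi_z\phi_{\theta_z}:\ \theta_z\in\T,\ \pi_z\ge0,\ \sum_{z=1}^k\pi_z=1\Big\}.
\]
Given a charge $c_n\ge0$ per component and a bound $\bar k\in\mathbb N\cup\{\infty\}$, the selected order is
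\[
\hat k_n=\min\operatorname*{arg\,max}_{k\in\mathbb N,\ k\le\bar k}\Big\{\max_{f\in\M_k}\sum_{i=1}^n\log f(X_i)-kc_n\Big\}.
\]
The AIC has $c_n=m+1$ and the BIC has $c_n=\frac{m+1}2\log n$. The $\nu$-BIC and $\epsilon$-BIC of Nguyen and Nguyen (2025) multiply the BIC charge by a $\nu$-fold iterated logarithm and by $\log^\epsilon n$, respectively. When $P$ is not a finite mixture, the natural target is the smallest order $k^*$ at which the Kullback--Leibler (KL) risk reaches its infimum over all orders. We call it the \emph{KL order} of $P$.

Under correct specification, Leroux (1992) showed that the order is not underestimated. Keribin (2000) proved consistency of the BIC for finite $\bar k$ and five times differentiable components. Gassiat and van Handel (2013) removed the bound $\bar k$ for smooth location mixtures, and showed that $\log\log n$ is the smallest order of charge giving strong consistency. Nguyen and Nguyen (2025) dispensed with derivatives, for finite $\bar k$, by slightly enlarging the BIC penalty.

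Under misspecification, the theory of Nishii (1988), Vuong (1989) and Sin and White (1996) covers regular models. It shows that two models with equal risks can have maximised log-likelihoods that differ by order $\sqrt n$. Accordingly, the general guarantee available for mixtures requires $c_n/\sqrt n\to\infty$ (Nguyen, 2024). For smaller charges, Nguyen and Nguyen (2025) prove that $\hat k_n$ eventually lies in the set of optimal orders, which does not exclude overfitting. They ask whether parsimony is possible at the BIC scale or whether larger penalties are unavoidable. They also ask whether $\bar k$ can be removed under weak assumptions, and they leave open the consistency of the unmodified BIC in their Laplace and Student examples. Recent BIC results for other irregular problems include Nguyen and Hirose (2026), on the smallest optimal order in factor analysis, and Mendes (2026), on nonlinear least squares.

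Our main result, Theorem \ref{thm:main}, addresses all three questions. For Gaussian mixtures with a covariance floor, it gives $\hat k_n\to k^*$ almost surely for the BIC with $\bar k=\infty$, with no assumption on $P$. For general components it gives moment conditions, one for the modified criteria and a stronger one for the BIC. Theorem \ref{thm:sharp} shows that the difference is real. For Gaussian location mixtures on a compact set, the BIC is consistent under every density with finite variance and can fail under any weaker power moment. The modified criteria remain consistent under all of those weaker moments.

Two known facts start the argument. If one more component does not lower the risk, then the fitted mixture is optimal among all mixtures (Lindsay, 1983; Leroux, 1992). Likelihood ratios against such an optimum have mean at most one (Li, 1999; Patilea, 2001; Kleijn and van der Vaart, 2006). Nguyen and Nguyen (2025) mention Patilea's work as a possible route. These facts lead to a bound of order $\log n$, but the BIC requires control of the leading constant. We obtain it from a maximal inequality, Lemma \ref{lem:master}, in which the logarithm of a covering number enters with coefficient one and each linear or polynomial parameter costs only $O(\log\log n)$.

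Section 2 states the results and Section 3 applies them to four families of components. Section 4 shows that the moment conditions are needed, and Section 5 concludes. Appendix A has the proofs, and Appendix B lists the assumptions and standard results that we quote.

\section{Main results}

\subsection{Technical preliminaries}

We write $Pg=\int g\,dP$ and let $P_n$ be the empirical measure. The labels A1--A5, B1 and B2 refer to the assumptions of Nguyen and Nguyen (2025), recalled in Appendix B. We work in one of two settings.

\begin{description}
\item[Compact model.] The set $\T$ is compact, and $\phi>0$ is measurable in $x$ and continuous in $\theta$. These are A2 and A3.
\item[Gaussian model.] Here $\phi_\theta$ is the $N(\mu,\Sigma)$ density on $\R^p$, and $\T=\{(\mu,\Sigma):\mu\in\R^p,\ \Sigma\succeq\sigma^2I\}$ for a fixed $\sigma>0$.
\end{description}

Some constraint on $\Sigma$ is needed to keep the likelihood bounded. In both settings the maximum likelihood is attained; for the Gaussian model see the proof of Proposition \ref{prop:LR}(d). By Carath\'eodory's theorem it does not increase beyond $k=n+1$, so $\hat k_n$ is well defined.

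Call a finite mixture $f^*$ a \emph{projection} of $P$ if
\begin{equation}\label{eq:proj}
P(\phi_\theta/f^*)\le1\qquad\text{for all }\theta\in\T.
\end{equation}
Let $k^*$ be the least $k$ such that $\M_k$ contains a projection, with $k^*=\infty$ if there is none. This definition needs no integrability. The next lemma shows that it agrees with the definition through risks.

\begin{lem}\label{lem:proj}
Any two projections agree $P$-almost surely. If $P|\log f|<\infty$ for all finite mixtures $f$, the projections are exactly the minimisers of $-P\log f$ over $\bigcup_k\M_k$. Under A2--A4, the risks $L_k=\min_{f\in\M_k}(-P\log f)$ satisfy $L_k>L_{k+1}$ for $k<k^*$ and $L_k=L_{k+1}$ for $k\ge k^*$.
\end{lem}

\begin{proof}
Two projections satisfy $P(f/f'+f'/f)\le2$, so they agree almost surely. A projection minimises the risk because $P\log(f/f^*)\le\log P(f/f^*)\le0$. Conversely, if $f\in\M_k$ minimises the risk over $\M_{k+1}$, then
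\begin{equation}\label{eq:onestep}
P\log(1-w+w\phi_\theta/f)\le0\qquad(0<w\le1/2,\ \theta\in\T).
\end{equation}
After division by $w$ the integrand is at least $-2$. Fatou's lemma as $w\downarrow0$ shows that $f$ is a projection. The last claim follows because the minima $L_k$ are attained under A2--A4.
\end{proof}

The smallest optimal order among the candidates is therefore $k^*\wedge\bar k$. If $P$ is itself a finite mixture, its density is a projection and $k^*$ is its true order. When $k^*<\infty$, we fix a projection $f^*\in\M_{k^*}$ and set
\[
r_\theta=\frac{\phi_\theta}{f^*},\qquad \Lambda_n(k)=\max_{f\in\M_k}\sum_{i=1}^n\log\frac{f(X_i)}{f^*(X_i)}.
\]

\subsection{Assumptions}

The following conditions concern the compact model. They are needed only when $k^*<\infty$.

\begin{description}
\item[C1($q$)] There is a measurable $F\ge0$ with $PF^q<\infty$ such that, for all $x,\theta,\theta'$,
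\[
\Big|\log\frac{\phi_\theta(x)+f^*(x)}{\phi_{\theta'}(x)+f^*(x)}\Big|\le F(x)\|\theta-\theta'\|.
\]
\item[C2] $P$ has an $\mathfrak m$-density $f_0$. There are a measurable set $A$ on which $F$ and $\sup_\theta\phi_\theta/f_0$ are bounded, and bounded measurable functions $u_1,u_2,\dots$, such that the maps $M_j(\theta)=\int_Au_j\phi_\theta\,d\mathfrak m$ extend to real analytic functions on an open set $U\supset\T$. For distinct $\theta_1,\dots,\theta_N\in U$, the equations
\[
\sum_{z=1}^N\{a_zM_j(\theta_z)+b_z^\top\nabla M_j(\theta_z)\}=0\qquad(j\ge1)
\]
force all $a_z$ and $b_z$ to vanish.
\item[C3] Each $\phi(x;\cdot)$ is positive and infinitely differentiable on an open set $U\supset\T$. For every multi-index $\alpha\ne0$, the function $\sup_{\theta\in U}|\partial_\theta^\alpha\log\phi_\theta|$ has all moments under $P$.
\end{description}

Condition C1 can be checked without knowing $f^*$, since any Lipschitz constant of $\theta\mapsto\log\phi_\theta(x)$ serves as $F(x)$. Under A5 one may instead take $F=\sqrt m\,G_2/f^*$. In particular, A1 and A5 imply C1(1).

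Condition C2 is first-order identifiability. It asks for analyticity of integrals of $\phi$ only, so it allows components with kinks. It places no independence requirement on second derivatives, which are linearly dependent on first derivatives for Gaussian location--scale families. Condition C3 trades identifiability for smoothness and allows $P$ to have no density.

\subsection{Consistency results}

The next two results, proved in Appendix A, control underfitting and overfitting.

\begin{lem}\label{lem:under}
In either model, let $c_n/n\to0$. Almost surely the following holds. If $\hat k_n=k<\bar k$ along a subsequence, then the fitted parameters converge along a further subsequence, and the limiting mixture is a projection in $\M_k$. In particular, $\liminf_n\hat k_n\ge k^*\wedge\bar k$.
\end{lem}

In the Gaussian model, convergence here is in the one-point compactification of $\T$.

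\begin{prop}\label{prop:LR}
Let $k^*<\infty$. The following hold almost surely.
\begin{enumerate}
\item[(a)] Under C1($q$) for some $q>0$, $\sup_k\Lambda_n(k)/k=O(\log n)$.
\item[(b)] Under C1(2), $\limsup_n\sup_k\Lambda_n(k)/(k\log n)\le m/2$. If C2 also holds, then
\[
\limsup_{n\to\infty}\frac{\Lambda_n(k)}{\log n}<\frac{(m+1)(k-k^*)}2\qquad\text{for every }k>k^*.
\]
\item[(c)] Under C3, $\sup_k\Lambda_n(k)/k=o(\log n)$.
\item[(d)] In the Gaussian model, $\sup_k\Lambda_n(k)/k=O(\log\log n)$.
\end{enumerate}
\end{prop}

\begin{thm}\label{thm:main}
Let $\bar k\in\mathbb N\cup\{\infty\}$ and $c_n/n\to0$. Then $\hat k_n\to k^*\wedge\bar k$ almost surely in each of the following cases.
\begin{enumerate}
\item[(a)] The model is compact, C1($q$) holds for some $q>0$, and $c_n/\log n\to\infty$. This includes the $\nu$-BIC and the $\epsilon$-BIC.
\item[(b)] The model is compact, C1(2) and C2 hold, and $c_n\ge\frac{m+1}2\log n$.
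\item[(c)] The model is compact, C3 holds, and $\liminf_nc_n/\log n>0$.
\item[(d)] The model is Gaussian, $P$ is any probability measure on $\R^p$, and $c_n/\log\log n\to\infty$.
\end{enumerate}
Cases (b), (c) and (d) include the ordinary BIC.
\end{thm}

\begin{proof}
By Lemma \ref{lem:under}, it remains to exclude overfitting when $k^*<\bar k$. Since $\Lambda_n(k^*)\ge0$, the event $\hat k_n=k>k^*$ implies
\begin{equation}\label{eq:over}
\Lambda_n(k)>(k-k^*)c_n\ge\frac{kc_n}{k^*+1}.
\end{equation}
In cases (a), (c) and (d), Proposition \ref{prop:LR} excludes this for large $n$, simultaneously for all $k$. In case (b), eventually $\Lambda_n(k)\le k(m/2+1/4)\log n$ for all $k$. The first inequality of \eqref{eq:over} then forces $k<2(m+1)k^*$. The second part of Proposition \ref{prop:LR}(b) excludes these finitely many orders.
\end{proof}

For finite $\bar k$, the proof of (a) applies to any penalty satisfying B1 and B2, because Lemma \ref{lem:under} uses only that successive penalties differ by $o(1)$. Thus (a) contains the consistency theorem of Nguyen and Nguyen (2025). Part (d) extends the range of charges of Gassiat and van Handel (2013, Prop.~3.6) from correctly specified location mixtures on bounded sets to unknown covariances, unbounded means and arbitrary data. They show in their setting that a small multiple of $\log\log n$ is not strongly consistent.

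\subsection{Generic misspecification}

One might expect misspecification to make $k^*$ infinite, as the divergence results of Cai et al.\ (2021) could suggest. Their theorem concerns laws that the model can approximate arbitrarily well. With a covariance floor, a finite KL order is typical for bounded data.

\begin{prop}\label{prop:generic}
Consider the Gaussian model. Let $\mathcal D$ be the set of probability densities vanishing outside a given closed ball, with the $L_1$ metric. There is a dense open subset of $\mathcal D$ on which $k^*<\infty$ and $\hat k_n\to k^*\wedge\bar k$ almost surely for every $c_n\ge0$ with $c_n/n\to0$. If $p=1$, then $k^*<\infty$ on all of $\mathcal D$.
\end{prop}

On this subset the AIC is strongly consistent, and so is unpenalised maximum likelihood. The case $p=1$ is a classical analyticity argument (see Rose, 1994). The stability argument for the number of atoms parallels that of Duval and Peyr\'e (2015) in sparse deconvolution.

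\section{Example applications}

We revisit the four families of Nguyen and Nguyen (2025), with $\T$ compact. In each, $\log\phi_\theta(x)$ has a Lipschitz constant that grows at most polynomially in $\|x\|$. By Theorem \ref{thm:main}(a), the $\nu$-BIC and $\epsilon$-BIC are strongly consistent whenever $P$ has a moment of some positive order. We now treat the ordinary BIC.

\subsection{Gaussian mixture models}

We may take $F=C(1+\|x\|)$ if the covariance is known, and $F=C(1+\|x\|^2)$ otherwise. Let $P$ have any Lebesgue density $f_0$. Choose a bounded set $A$ of positive measure on which $f_0$ is bounded below, and let the $u_j$ be the monomials.

The equations in C2 give $\sum_z(a_z+b_z^\top\nabla\log\phi_{\theta_z})\phi_{\theta_z}=0$ almost everywhere on $A$, and hence everywhere by analyticity. This is a sum of polynomials times exponentials of quadratics whose differences are nonconstant. Comparing growth rates along a generic line shows that each polynomial vanishes. The score is centred with nonsingular covariance, so $a_z=0$ and $b_z=0$.

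Thus the BIC is strongly consistent under every density with two moments when the covariance is known, and with four moments otherwise. Unlike in Theorem \ref{thm:main}(d), moments enter here because a compact model can have finite KL order under heavy tails.

\subsection{Laplace mixture models}

Let $\phi_\theta(x)=\frac\tau2e^{-\tau|x-\mu|}$, with $|\mu|\le b$ and $\tau$ in a compact subset of $(0,\infty)$. Then $F=C(1+|x|)$. Suppose that $f_0$ has finite variance and is bounded below on $A=[-b',b']$ for some $b'>b$. Take $u_j=x^{j-1}$. Splitting the integral at $\mu$ shows that $M_j$ is analytic for $|\mu|<b'$ and $\tau>0$.

Write $b_z=(b_{z1},b_{z2})$. The equations in C2 give
\[
\sum_z\big\{a_z+b_{z1}\tau_z\operatorname{sgn}(x-\mu_z)+b_{z2}(\tau_z^{-1}-|x-\mu_z|)\big\}\phi_{\theta_z}(x)=0
\]
almost everywhere on $A$. Fix one of the locations $\mu$ and put $y=x-\mu$. The analytic expressions for the sum just to the right and just to the left of $\mu$ both vanish identically. In their difference only the terms with $\mu_z=\mu$ survive, and these have distinct $\tau_z$. Linear independence of the functions $e^{\pm\tau_zy}$ and $ye^{\pm\tau_zy}$ gives $b_{z2}=0$ and $a_z\pm b_{z1}\tau_z=0$.

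So C2 holds and the BIC is strongly consistent. This covers every correctly specified Laplace mixture.

\subsection{Student $t$ mixture models}

Let the location $\mu$, inverse scale $\tau>0$ and degrees of freedom $v>0$ range over a compact set. Every parameter derivative of $Q=1+\tau^2(x-\mu)^2/v$ is $O(Q)$. Hence every parameter derivative of $\log\phi_\theta(x)$ is $O(\log(2+|x|))$. Condition C3 holds, and the BIC is strongly consistent, whenever $P$ has a moment of some positive order. This covers every correctly specified Student mixture, however small its degrees of freedom.

\subsection{Mixture of regression models}

The proofs for the compact model never use $\int\phi_\theta\,d\mathfrak m=1$. We may therefore let $x=(u,y)$ and let $\phi_\theta$ be a conditional density of $y$ with location $\beta_0+\beta^\top u$. For normal or Student errors, C3 holds if $(u,y)$ has all moments, for any design.

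For Laplace errors, suppose that $(u,y)$ has two moments and a positive continuous Lebesgue density. Let $A$ be a ball in $u$ times a long interval in $y$, and let the $u_j$ be the monomials. Distinct parameters give distinct location--scale pairs for almost every $u$. The argument of Section 3.2 then applies for almost every $u$ and yields C2. In each case the BIC is strongly consistent.

\section{Limitations}

\subsection{The BIC needs two moments}

\begin{thm}\label{thm:sharp}
Let $0<q<2$ and $c>0$. There are a compact convex set $\T\subset\R^7$ with nonempty interior and a positive density $f_0$ with $\int\|x\|^qf_0(x)\,dx<\infty$ with the following property. For mixtures of $N(\theta,I)$, $\theta\in\T$, the order $k^*$ is finite, and the criterion with $c_n=c\log n$ and any $\bar k>k^*$ satisfies
\[
\limsup_{n\to\infty}\mathrm P(\hat k_n>k^*)>0.
\]
\end{thm}

The BIC is the case $c=4$. The example satisfies C1($q$) and C2, so the exponent in Theorem \ref{thm:main}(b) cannot be lowered. It also satisfies the conditions of Theorem \ref{thm:main}(a). An arbitrarily slowly growing factor in the penalty therefore turns an inconsistent criterion into a consistent one.

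The mechanism is as follows. When $q<2$, outliers can lie much farther out than $\sqrt n$, so their likelihood is sensitive to moving a component by $n^{-1/2}$. In the example, each component could gain a small multiple of $\log n$ by such a move, but another outlier holds it in place. A single surplus component takes over all the obstructing outliers and releases all $k^*$ gains at once.

\subsection{Without moments no penalty suffices}

Condition C1 cannot be omitted from Theorem \ref{thm:main}(a), even under A2--A5.

\begin{prop}\label{prop:none}
There is a family of components with the following property. For every penalty satisfying B1, there is a positive density $f_0$ such that A2--A5 hold, $k^*=1$, and $\limsup_n\mathrm P(\hat k_n>1)=1$ for every finite $\bar k\ge2$.
\end{prop}

\section{Discussion}

Misspecification does not by itself force penalties of order $\sqrt n$ in mixtures. A tie between two orders occurs only at a mixture that is optimal among all mixtures, and likelihood ratios against it form supermartingales, as they do against a true density. The remaining obstruction comes from outliers that a compact parameter set cannot reach. In the Gaussian model with only a covariance floor, a finite KL order forces light tails, and no assumption is needed.

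Several questions remain. We give no growth rate for $\hat k_n$ when $k^*=\infty$. Theorem \ref{thm:sharp} uses a specially constructed convex set, so fewer moments may suffice for a particular set such as a ball. Finally, \eqref{eq:onestep} uses the freedom to add any component with an arbitrarily small weight. Models with shared parameters, lower bounds on the weights or covariate-dependent weights need a separate analysis.

\section*{Appendix A}

Throughout, $\lambda=\log n$ and $S_j(h)=\sum_{i\le j}\log h(X_i)$. Constants $C$ may change from line to line. They never depend on $n$, and they depend on $k$ only where $k$ is declared fixed.

\subsection*{Proof of Lemma \ref{lem:under}}

In the Gaussian model, add a point $\infty$ to $\T$ and set $\phi_\infty=0$. Because of the floor, $\phi_\theta(x)\to0$ as $\theta\to\infty$. In both models the parameter $\psi=(\pi_z,\theta_z)_{z\le k}$ now ranges over a compact metrisable space, and $f_\psi(x)=\sum_z\pi_z\phi_{\theta_z}(x)$ is continuous in $\psi$.

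For $\theta\in\T$, $w\in(0,1/2]$ and $N\in\mathbb N$, the functions
\[
g_\psi=\log\{1-w+w\min(N,\phi_\theta/f_\psi)\}
\]
are bounded and continuous in $\psi$. By T1, $\sup_\psi|P_ng_\psi-Pg_\psi|\to0$ almost surely. Take this event for all $k$ and $N$, all rational $w$, and all $\theta$ in a countable dense set.

If $\hat k_n=k<\bar k$, comparison with order $k+1$ gives $P_ng_{\hat\psi_n}\le c_n/n$. Any limit point $\psi$ along such $n$ therefore has $Pg_\psi\le0$. Letting $N\to\infty$ shows that $f_\psi>0$ and gives \eqref{eq:onestep} for these $w$ and $\theta$. Fatou's lemma, first in $w$ and then in $\theta$, gives $P(\phi_\theta/f_\psi)\le1$ on $\T$. Finally,
\[
1=P(f_\psi/f_\psi)\le\sum_{z:\theta_z\ne\infty}\pi_z,
\]
so no weight is lost at infinity and $f_\psi\in\M_k$. \qed

\subsection*{A maximal inequality}

Let $\omega(y)=|y|-\log(1+|y|)$. This function is even and convex, and
$\frac14(y^2\wedge|y|)\le\omega(y)\le y^2\wedge|y|$.

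\begin{lem}\label{lem:master}
Fix $t\in(0,1/2]$ and $C_0\ge1$. Let $n$ be large, depending only on $t$ and $C_0$, and let $k\ge1$. Let $\Hc$ be a class of measurable functions with $h\ge t$ and $Ph\le1+C_0/n$. Suppose that $\Hc$ has a subset of at most $n^{C_0k}$ elements, called the net, whose logarithms approximate every $\log h$ uniformly within $1/n$. Put
\[
\Hc^\circ=\{h\in\Hc:\ P\omega(h-1)\le24(C_0+2)k\lambda/n\}.
\]
Suppose that $\Hc^\circ$ is covered by $M\ge1$ groups, each with the following properties.
\begin{description}
\item[G1] Any two members satisfy $|\log(h/h')|\le C_0/\lambda$.
\item[G2] There is a linear space $V\ni1$ of integrable functions such that every member $h$ has a positive approximant $v_h\in V$ with $|\log(h/v_h)|\le1$ and $P\log^2(h/v_h)\le C_0/(n\lambda)$.
\item[G3] Either $\dim V\le C_0k$, or else $\dim V\le\lambda^{C_0}$ and the $v_h$ lie in the image of a polynomial map into $V$ with at most $C_0k$ variables and degree at most $\lambda^{C_0}$.
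\end{description}
Then, for a constant $C=C(t,C_0)$, with probability at least $1-Ce^{-k}\lambda^{-2}$,
\[
\max_{n/2\le j\le n}\ \sup_{h\in\Hc}S_j(h)\le\log M+Ck\log\lambda.
\]
\end{lem}

\begin{proof}
At an additive cost of one, it suffices to bound $S_j$ on the net.

\emph{Step 1: functions outside $\Hc^\circ$.} Since $(\sqrt h-1)^2\ge\omega(h-1)/6$,
\[
P\sqrt h=\tfrac12(1+Ph)-\tfrac12P(\sqrt h-1)^2\le1+\frac{C_0}{2n}-\frac{P\omega(h-1)}{12}.
\]
For $h\notin\Hc^\circ$ and $n/2\le j\le n$, Markov's inequality gives
$\mathrm P(S_j(h)\ge0)\le(P\sqrt h)^j\le Cn^{-(C_0+2)k}$.
The union of these events over $j$ and the net has probability at most $Cn^{-k}$.

\emph{Step 2: subdividing the groups.} If $|\log(h/v)|\le1$, then
\[
\omega(v-1)\le C\{\omega(h-1)+\log^2(h/v)\}.
\]
For $h\le2$ this follows from $|v-1|\le|h-1|+4|\log(h/v)|$. For $h>2$ it follows from $|v-1|\le eh\le C\omega(h-1)$. Hence every $h\in\Hc^\circ$ satisfies $P\omega(v_h-1)\le\rho$, where $\rho=Ck\lambda/n$.

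Give $V$, modulo $P$-null functions, the norm $\|v\|=\inf\{s>0:P\omega(v/s)\le\rho\}$. The functions $v_h-1$ lie in its unit ball. We claim that they can be divided into at most $\lambda^{Ck}$ sets of diameter at most $\lambda^{-2}$.

If $\dim V\le C_0k$, this is the usual volume bound. Otherwise let $N=\dim V$ and take an Auerbach basis (T4). The coordinates of $v_h-1$ lie in $[-1,1]$ and are polynomials in the variables of G3. Compare each coordinate with all multiples of $\lambda^{-2}/N$ in $[-1,1]$. These comparisons are the signs of at most $3N^2\lambda^2$ polynomials, so by T5 they have at most $\lambda^{Ck}$ outcomes. Functions with the same outcome are within $\lambda^{-2}$ in norm. This proves the claim.

We have divided $\Hc^\circ$ into at most $M'=M\lambda^{Ck}$ cells. Within a cell, convexity gives $P\omega(v_h-v_{h'})\le\rho\lambda^{-2}$. Also $\log^2(v/v')\le C\omega(v-v')$ whenever $v,v'\ge t/e$. With G1 and G2, two members of a cell therefore satisfy
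\begin{equation}\label{eq:cell}
|\log(h/h')|\le C/\lambda,\qquad P\log^2(h/h')\le Ck/(n\lambda).
\end{equation}

\emph{Step 3: one representative per cell.} In each cell that meets the net, choose a net element $h_*$ maximising $P\log h$. The process $e^{S_j(h_*)}(1+C_0/n)^{-j}$ is a nonnegative supermartingale. By T2, outside an event of probability $e^{C_0}e^{-k}\lambda^{-2}$,
\[
S_j(h_*)\le\log M'+k+2\log\lambda
\]
for all representatives and all $j\le n$.

For any other net element $h$ of the cell, $P\log(h/h_*)\le0$ by the choice of $h_*$. Apply T3 with \eqref{eq:cell} and $x=(C_0+2)k\lambda$. It gives $S_j(h)-S_j(h_*)\le Ck$ for all such $h$ and all $j\le n$, outside an event of probability $n^{-k}$. The lemma follows because $n^{-k}\le Ce^{-k}\lambda^{-2}$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:LR}}

\emph{A common reduction.} It suffices to consider $k\le n+1$. Fix $t\in(0,1/2]$ and a set $B_n$ with $nP(B_n^c)\le C$. We mix with the reference density, as in van de Geer (2000): let $h_\theta=t+(1-t)r_\theta$ on $B_n$ and $h_\theta=1$ elsewhere. Let $\Hc$ consist of the mixtures $\sum_{z\le k}\pi_zh_{\theta_z}$ with all $\pi_z\ge n^{-3}$. By \eqref{eq:proj}, its members satisfy $h\ge t$ and $Ph\le1+C/n$.

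Replacing arbitrary weights $\pi_z$ by $(1-1/n)\pi_z+1/(nk)$ lowers a log-likelihood of at most $n$ observations by at most $2$. Also $\log\{t+(1-t)y\}\ge(1-t)\log y$. Hence, for $j\le n$,
\begin{equation}\label{eq:reduce}
\sup_{f\in\M_k}\sum_{i\le j:\,X_i\in B_n}\log\frac{f(X_i)}{f^*(X_i)}\le2+\frac1{1-t}\sup_{h\in\Hc}S_j(h).
\end{equation}

In each case below, $\log h_\theta(x)$ is $n^C$-Lipschitz, uniformly in $x$, in a parameter of fixed dimension and size at most $n^C$. Divide these parameters and the log-weights into cubes of side $n^{-C'}$, and choose one element of $\Hc$ from each nonempty product of cubes. This gives the net required by Lemma \ref{lem:master}.

Groups will be formed by specifying a cube for each component parameter and an interval of length $1/\lambda$ for each $\log\pi_z$. The intervals can be chosen in at most $(4\lambda^2)^k$ ways.

In each case we will have $X_1,\dots,X_n\in B_n$ for all large $n$, almost surely. The failure probabilities in Lemma \ref{lem:master} are summable over $k$ and over $n=2,4,8,\dots$. By the Borel--Cantelli lemma and \eqref{eq:reduce}, its conclusion then bounds $\Lambda_j(k)$ for all large $j$ and all $k$.

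\medskip
\emph{Proof of (a).} Take $B_n=\{F\le n^{1/q}\}$. Both properties of $B_n$ follow from $PF^q<\infty$. Put $d=F\|\theta-\theta'\|$. By C1, $r_\theta-r_{\theta'}\le(e^d-1)(1+r_{\theta'})$. On $B_n$ we have $h_{\theta'}\ge t(1+r_{\theta'})$, so $h_\theta/h_{\theta'}\le1+(e^d-1)/t\le e^{d/t}$. Thus
\begin{equation}\label{eq:lip}
|\log(h_\theta/h_{\theta'})|\le t^{-1}F\mathbf 1_{B_n}\|\theta-\theta'\|.
\end{equation}
By Markov's inequality, the probability that $S_n(h)>(C_0+3)k\lambda$ for some net element is at most $Cn^{-3k}$. Summing over $k$ and $n$ proves (a).

\medskip
\emph{Proof of (b).} Take $B_n=\{F\le\sqrt n\}$ and cubes of side $\delta=1/(\sqrt n\lambda)$. Mark a point of $\T$ in each cube that meets $\T$, and let $\bar\theta$ be the marked point in the cube of $\theta$. Set $v_h=\sum_z\pi_zh_{\bar\theta_z}$. By \eqref{eq:lip} and $PF^2<\infty$, conditions G1--G3 hold with $\dim V\le k+1$.

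Let $N_{k,n}$ be the number of $k$-tuples of cubes that occur in $\Hc^\circ$, or one if there are none. Almost surely, for large dyadic $n$, all $k\le n+1$ and all $n/2\le j\le n$,
\begin{equation}\label{eq:count}
(1-t)\Lambda_j(k)\le\log N_{k,n}+Ck\log\lambda.
\end{equation}
Since $N_{k,n}\le(C/\delta)^{mk}$, letting $t\downarrow0$ along a sequence proves the first claim.

Now assume C2, with $U$ bounded, and fix $k>k^*$. We improve the count. The calculation is analogous to the prior mass bounds of Chambaz and Rousseau (2008) and Watanabe (2009). Let $G^*=\sum_{z\le k^*}\pi_z^*\delta_{\theta_z^*}$ be the mixing measure of $f^*$. By minimality of $k^*$, its atoms are distinct and its weights are positive. For $\psi\in(-1,2)^k\times U^k$ put
\[
G_\psi=\sum_z\pi_z\delta_{\theta_z},\qquad \Phi_j(\psi)=\int M_j\,d(G_\psi-G^*).
\]

Suppose that $\psi$ defines a member $h$ of $\Hc^\circ$. Jensen's inequality gives $P|h-1|\le C\sqrt{\lambda/n}$. For large $n$ we have $A\subset B_n$, and $f^*\le Cf_0$ on $A$. Therefore
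\begin{equation}\label{eq:moments}
|\Phi_j(\psi)|=\Big|\int_Au_j(f_\psi-f^*)\,d\mathfrak m\Big|\le C_j\sqrt{\lambda/n}.
\end{equation}
By C2, the common zeros of the $\Phi_j$ are the $\psi$ with $G_\psi=G^*$. By T6 and \eqref{eq:moments}, our $\psi$ is within $C(\lambda/n)^{\kappa/2}$ of such a zero. So there is an $a\in(0,1/2)$, not depending on $t$, such that for large $n$
\[
\Big|\int\chi\,d(G_\psi-G^*)\Big|\le n^{-2a}
\]
for all $1$-Lipschitz $\chi$ with $|\chi|\le1$. We use two choices of $\chi$.
\begin{itemize}
\item With $\chi(\theta)=1\wedge\min_z\|\theta-\theta_z^*\|$, every component of $\psi$ either has weight at most $n^{-a}$ or lies within $n^{-a}$ of an atom of $G^*$.
\item With $\chi(\theta)=(n^{-a}-\|\theta-\theta_z^*\|)_+$, some component within $n^{-a}$ of $\theta_z^*$ has weight at least $\pi_z^*/(2k)$.
\end{itemize}
At the cost of a factor $k!$ in the count, label the components in the second item $1,\dots,k^*$. By the first item, each remaining pair $(\pi_z,\theta_z)$ lies in one of at most $Cn^{-a}\delta^{-(m+1)}$ cubes of side $\delta$ in $\R^{m+1}$.

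Fix these cubes, and let $\psi$ and $\psi'$ both be compatible with them. By C2, choose $J$ such that, for $\mathbf M=(M_1,\dots,M_J)$, the vectors $\mathbf M(\theta_z^*)$ and $\partial_i\mathbf M(\theta_z^*)$, with $z\le k^*$ and $i\le m$, are linearly independent. By \eqref{eq:moments},
\[
\Big\|\sum_{z\le k^*}\{\pi_z\mathbf M(\theta_z)-\pi_z'\mathbf M(\theta_z')\}\Big\|\le C\sqrt{\lambda/n}.
\]
The $z$th summand equals
\[
\{\mathbf M(\theta_z^*)+o(1)\}(\pi_z-\pi_z')+\{\nabla\mathbf M(\theta_z^*)+o(1)\}\pi_z(\theta_z-\theta_z'),
\]
with uniform $o(1)$ terms. Linear independence and the lower bound on $\pi_z$ give $\|\theta_z-\theta_z'\|\le C\sqrt{\lambda/n}=C\lambda^{3/2}\delta$ for $z\le k^*$. The first $k^*$ cubes can thus be chosen in at most $\lambda^C$ ways. Altogether,
\[
N_{k,n}\le\lambda^Cn^{\{(m+1)/2-a\}(k-k^*)}.
\]
Insert this in \eqref{eq:count} and let $t\downarrow0$.

\medskip
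\emph{Proof of (c).} Take $t=1/2$, fix $\eta>0$, and put $D=\lceil1/\eta\rceil$. Let $B_n$ be any set with $nP(B_n^c)\le C$ on which $|\partial^\alpha\log\phi_\theta|\le n^\eta$ for all $\theta\in U$ and $1\le|\alpha|\le D$. Use cubes of side $n^{-2\eta}$. For large $n$, those meeting $\T$ lie in $U$.

On $B_n$, the function $\log r_\theta$ varies by at most $Cn^{-\eta}$ over a cube, which gives G1. Also $|\partial^\alpha r_\theta|\le Cn^{\eta|\alpha|}r_\theta$ for $|\alpha|\le D$. The Taylor polynomial of $r_\theta$ of degree $D-1$ about the marked point therefore has relative error at most $Cn^{-\eta D}\le C/n$. Substituting these polynomials in $h$ defines $v_h$. It lies in the span of $1$, $\mathbf 1_{B_n}$ and the functions $\mathbf 1_{B_n}\partial^\alpha r_{\bar\theta_z}$, which has dimension at most $Ck$. So G2 and G3 hold, with $M\le(C\lambda^2n^{2\eta m})^k$.

For large $n$, with probability at least $1-Ce^{-k}\lambda^{-2}$, we obtain
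\begin{equation}\label{eq:smooth}
\max_{n/2\le j\le n}\ \sup_{f\in\M_k}\sum_{i\le j:\,X_i\in B_n}\log\frac{f(X_i)}{f^*(X_i)}\le5\eta mk\lambda.
\end{equation}
Under C3, let $B_n$ be the set on which the derivative bounds hold. The moments of order $1/\eta$ give both required properties of $B_n$. Since $\eta$ is arbitrary, (c) follows.

\medskip
\emph{Proof of (d).} We first restrict the parameters. Given a mixture with positive weights, let $\tau_{iz}$ be the posterior probability of component $z$ at $X_i$. By Jensen's inequality, as in the EM algorithm, the likelihood does not decrease when each $\theta_z$ is replaced by the maximiser of $\sum_i\tau_{iz}\log\phi_\theta(X_i)$ over $\T$. This maximiser consists of the weighted mean and the weighted covariance, with eigenvalues below $\sigma^2$ raised to $\sigma^2$. So if all $\|X_i\|\le R$, we may restrict to the compact set
\[
\T(R)=\{\|\mu\|\le R,\ \sigma^2I\preceq\Sigma\preceq(\sigma^2+R^2)I\}.
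\]
In particular, the maximum likelihood is attained.

Next apply \eqref{eq:proj} with $\theta=(0,sI)$, where $s$ exceeds every covariance eigenvalue in $f^*$. Then $r_\theta(x)\ge ce^{c\|x\|^2}$ for some $c>0$, so $Pe^{c\|x\|^2}<\infty$. We may therefore take $B_n=\{\|x\|\le\lambda\}$ and $t=1/2$, and carry out the common reduction with $\T(\lambda)$ in place of $\T$.

Write $\phi_\theta(x)=e^{\langle\zeta(\theta),T(x)\rangle}$, where $T$ lists the $m+1$ monomials of degree at most two. On $\T(\lambda)$ and $B_n$, both $\|\zeta\|$ and $\|T\|$ are at most $C\lambda^2$. Use cubes of side $\lambda^{-3}$ in $\zeta$, each with a marked point $\bar\theta\in\T(\lambda)$. There are at most $\lambda^C$ of them. On $B_n$,
\[
r_\theta=r_{\bar\theta}e^y,\qquad y=\langle\zeta(\theta)-\zeta(\bar\theta),T\rangle,\qquad|y|\le C/\lambda,
\]
which gives G1. Truncating the series of $e^y$ at degree $\lceil\lambda\rceil$ has relative error at most $1/n$. This defines $v_h$ and gives G2.

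All the $v_h$ lie in the span of $1$, $\mathbf 1_{B_n}$ and the functions $\mathbf 1_{B_n}r_{\bar\theta}x^\alpha$, where $|\alpha|\le2\lceil\lambda\rceil$ and $\bar\theta$ ranges over all marked points. This space has dimension at most $\lambda^C$. Within a group, $v_h$ is a polynomial of degree at most $\lambda+2$ in the $(m+2)k$ variables $(\pi_z,\zeta(\theta_z))$. So G3 holds, with $M\le\lambda^{Ck}$, and (d) follows. \qed

\subsection*{Proof of Proposition \ref{prop:generic}}

Let $B$ be the ball, $\varphi$ the $N(0,\sigma^2I)$ density, and $f_G=\varphi*G$. For a law $Q$ on $B$, let $G_Q$ maximise $Q\log f_G$ over all laws $G$ on $B$. Put
\[
D_Q(\mu)=Q\{\varphi(\cdot-\mu)/f_{G_Q}\}.
\]
As in Lemma \ref{lem:proj}, $D_Q\le1$ on $B$. Since $\int D_Q\,dG_Q=1$, equality holds on the support of $G_Q$. Outside $B$ we have $D_Q<1$, because moving $\mu$ to its nearest point in $B$ brings it closer to every point of $B$. Every $\phi_\theta$ is a mixture of translates of $\varphi$. So $f_{G_Q}$ is a projection of $Q$ whenever $G_Q$ has finite support. If $p=1$ this is always the case, because $D_Q$ is analytic and nonconstant.

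Let $P$ have density $f_0\in\mathcal D$. Strict concavity determines $f_{G_P}$ almost surely under $P$, and analyticity determines it everywhere. Hence $G_P$ is unique. By compactness and joint continuity of $Q\log f_G$, if $Q\to P$ weakly then $G_Q\to G_P$ weakly and $D_Q\to D_P$ in $C^2$ on compact sets.

Call $P$ \emph{regular} if $\{D_P=1\}$ is a finite set equal to the support of $G_P$, and the Hessian of $D_P$ is negative definite on this set. Let $N$ be its cardinality. By Lemma \ref{lem:proj}, analyticity and identifiability of finite Gaussian mixtures, $k^*=N$.

\emph{Openness and consistency.} Take small disjoint balls around the $N$ points. For $Q$ weakly close to $P$, the function $D_Q$ is below one outside these balls and has negative definite Hessian inside them. Moreover $G_Q$ charges each ball. So $Q$ is regular with the same $N$, which proves openness. Taking $Q=P_n$ shows that, almost surely for large $n$, a mixture of order $N$ maximises the likelihood over all orders. Then $\hat k_n\le N$, and Lemma \ref{lem:under} gives consistency.

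\emph{Density.} Let $P$ have any density $f_0\in\mathcal D$. Approximate $G_P$ weakly by a law $G'$ with finite support $S\subset\{D_P=1\}$. The functions
\[
\chi_g(\mu)=P\{g\,\varphi(\cdot-\mu)/f_{G_P}\},\qquad g\text{ bounded and measurable},
\]
are dense in $C^2(B)$. Indeed, a continuous functional annihilating them is a compactly supported distribution whose convolution with $\varphi$ vanishes $P$-almost surely. That convolution is analytic, so it vanishes everywhere, and taking Fourier transforms shows that the functional is zero.

A dense subspace meets every closed subspace of finite codimension densely. We can therefore approximate $-\prod_{s\in S}\|\mu-s\|^2$ in $C^2(B)$ by a function $\chi_g$ that vanishes, with its gradient, on $S$. For a close enough approximation, $\chi_g<0$ on $B\setminus S$ and its Hessian is negative definite on $S$. For small $\varepsilon>0$ put
\[
f_0'=(1+\varepsilon g)f_0\,f_{G'}/f_{G_P}.
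\]
This function is nonnegative and has integral $\int(D_P+\varepsilon\chi_g)\,dG'=1$. Its law $P'$ satisfies $P'\{\varphi(\cdot-\mu)/f_{G'}\}=D_P(\mu)+\varepsilon\chi_g(\mu)\le1$ on $B$, with equality exactly on $S$. By Jensen's inequality $G_{P'}=G'$. The Hessian of $D_P$ is negative semidefinite on $S$, so $P'$ is regular. Choosing first $G'$ and then $\varepsilon$ makes $f_0'$ arbitrarily close to $f_0$ in $L_1$. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

We may assume $q>1$. Choose $\varepsilon>0$ with $q(\frac12+3\varepsilon)<1$, and an integer $K\ge3$ with $K\varepsilon>c$.

\emph{Step 1: the construction.} Take integers $n_l$ with $n_1$ large and $\log n_{l+1}\ge n_l^3$. Put
\[
N_l=\lceil n_l^\varepsilon\rceil,\qquad R_l=n_l^{1/2+3\varepsilon},\qquad H_l=n_l/\sqrt{\log n_l},
\]
and $I_l=\{2^{-l}(1+i/(2N_l)):0\le i<N_l\}$. A point $t\in I_l$ is at distance at least $2^{-l-2}/N_l$ from every other point $s$ of $\bigcup_{l'}I_{l'}$. Hence
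\begin{equation}\label{eq:sep}
R_l(s-t)^2\ge\sqrt{n_l}\log N_l.
\end{equation}

In $\R^3$ let $\gamma(s)=(1,s,s^2)$, $e(t)=(-t^2,2t,-1)$ and $e_0=(1,0,0)$. Then
\[
\langle\gamma(s),e(t)\rangle=-(s-t)^2,\qquad\langle\gamma(s),e_0\rangle=1.
\]
Let $\mathbb U=\{0\}\cup\{n_l^{-1/2}\gamma(t):l\ge1,\ t\in I_l\}$. Let $\T_0\subset\R^6$ be the convex hull of the origin and the points $(\gamma(j),u)$, for $j=1,\dots,K$ and $u\in\mathbb U$. It is compact and has nonempty interior. Put $\vartheta_j=(\gamma(j),0)$.

Define a finite measure $\Xi$ on $\R^6$. It has mass one at the origin. At each level $l$, for $j\le K$ and $t\in I_l$, it has
\begin{align*}
&\text{mass }H_l/n_l\text{ at the \emph{anchor}}&a_{l,j}&=\big(R_le(j)-(\log H_l)e_0,\ -R_le_0\big),\\
&\text{mass }1/(n_lN_l)\text{ at the \emph{target}}&b_{l,j,t}&=\big(R_le(j),\ R_le(t)+\sqrt{n_l}(\log N_l)e_0\big).
\end{align*}
These points have norms between $R_l$ and $CR_l$. Let $D(\vartheta)=\int e^{\langle\vartheta,\xi\rangle}\,\Xi(d\xi)\ge1$.

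By \eqref{eq:sep}, for $u\in\mathbb U$ we have $\langle(0,u),\xi\rangle\le0$ at every atom $\xi$ of $\Xi$, with one kind of exception. If $u=n_l^{-1/2}\gamma(t)$ and $\xi=b_{l,j,t}$, the value is $\log N_l$. Consequently,
\begin{equation}\label{eq:level}
\text{level $l$ contributes at most $3K/n_l$ to $D(\gamma(j),u)$, for all $j$ and $u\in\mathbb U$.}
\end{equation}
Since $D(0)<\infty$, the convex and lower semicontinuous function $\log D$ is bounded on $\T_0$. Also
\begin{equation}\label{eq:qmom}
\int\|\xi\|^qe^{\langle\vartheta_j,\xi\rangle}\,\Xi(d\xi)\le C\sum_lR_l^q/n_l<\infty.
\end{equation}
Use $|e^y-1|\le|y|$ for $y\le0$, together with \eqref{eq:qmom}. The exceptional targets contribute at most $K/n_l$, so
\begin{equation}\label{eq:Dlip}
|D(\gamma(j),n_l^{-1/2}\gamma(t))-D(\vartheta_j)|\le Cn_l^{-1/2}\qquad(t\in I_l).
\end{equation}

Now set
\[
\T=\{(\vartheta,z):\ \vartheta\in\T_0,\ \log D(\vartheta)\le z\le1+\sup_{\T_0}\log D\}.
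\]
This set is compact and convex with nonempty interior. Write $\theta(\vartheta)=(\vartheta,\log D(\vartheta))$ and $\bar\xi=(\xi,-1)$, and define
\[
f^*=\frac1K\sum_{j=1}^K\phi_{\theta(\vartheta_j)},\qquad f_0=f^*\int\frac{\phi_{\bar\xi}}{\phi_0}\,\Xi(d\xi).
\]
The identity $\phi_\theta\phi_{\bar\xi}/\phi_0=e^{\langle\theta,\bar\xi\rangle}\phi_{\theta+\bar\xi}$ gives $\int r_\theta f_0=e^{-z}D(\vartheta)\le1$ for $\theta=(\vartheta,z)\in\T$. Equality holds when $\theta=\theta(\vartheta)$. So $f_0$ is a positive probability density and $f^*$ is its projection. By identifiability, $k^*=K$.

The same identity represents an observation as $X=\theta(\vartheta_J)+\bar\xi+Z$. Here $J$ is uniform on $\{1,\dots,K\}$, the shift $\xi$ has conditional law $e^{\langle\vartheta_J,\xi\rangle}\Xi(d\xi)/D(\vartheta_J)$, and $Z$ is an independent standard normal vector. By \eqref{eq:qmom}, $X$ has a finite $q$th moment.

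\emph{Step 2: an event of positive probability.} Let $n=n_l$ with $l\to\infty$, and drop the subscript from $N$, $R$ and $H$. Put $B_n=\{\|x\|\le\lambda\}$. Shifts of level below $l$ have norm at most $C\lambda^{1/3}$. By \eqref{eq:level} and the Gaussian tail bound,
\begin{equation}\label{eq:bulk}
P(B_n^c)\le C/n,\qquad P\{(1+\|x\|)^2\mathbf 1_{B_n}\}\le C\lambda^{2/3}.
\end{equation}
Let $E$ be the event that exactly $2K$ observations lie outside $B_n$, all with $\|Z\|\le1$, and that they are as follows. For each $j$, one has $(J,\xi)=(j,a_{l,j})$ and one has $(J,\xi)=(j,b_{l,j,t_j})$ for some $t_j\in I_l$. Each of these $2K$ types has probability at least $1/(Cn)$. With \eqref{eq:bulk}, the multinomial formula gives $\liminf_l\mathrm P(E)>0$.

At either observation with $J=j$ we have $\langle\vartheta_i-\vartheta_j,\xi\rangle=-R(i-j)^2$, so $f^*$ is comparable to its $j$th component. Thus, uniformly in $\theta=(\vartheta,z)\in\T$,
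\begin{equation}\label{eq:far}
\log r_\theta(X)=\langle\vartheta-\vartheta_j,\xi\rangle+O(1).
\end{equation}
Write $\vartheta=(y,u)$, with first coordinates $y_1$ and $u_1$. The inner product in \eqref{eq:far} equals
\begin{align}
&R\langle y,e(j)\rangle+(1-y_1)\log H-Ru_1&&\text{at the anchor},\label{eq:anchor}\\
&R\langle y,e(j)\rangle+R\langle u,e(t_j)\rangle+u_1\sqrt n\log N&&\text{at the target}.\label{eq:target}
\end{align}
On $\T_0$ we have $\langle y,e(j)\rangle\le0$, $\langle u,e(t_j)\rangle\le0$ and $u_1\ge0$.

\emph{Step 3: order $K$ gains little.} On $\{\hat k_n=K\}$, Lemma \ref{lem:under} and identifiability show that the fitted components can be labelled so that $\hat\vartheta_i=\vartheta_i+o(1)$. Fix $j$, and let $s=o(1)$ be the coordinate $u_1$ of $\hat\vartheta_j$.

For the components $i\ne j$, both \eqref{eq:anchor} and \eqref{eq:target} are eventually at most $-R/2\le-Rs$. For component $j$, they are at most $o(\lambda)-Rs$ and $Rs$, respectively. The two observations with $J=j$ therefore contribute at most $o(\lambda)$ in total to $\Lambda_n(K)$.

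The observations in $B_n$ contribute at most $o_{\mathrm P}(\lambda)$ by \eqref{eq:smooth}. That bound applies for every $\eta>0$, by \eqref{eq:bulk} and because the derivatives of $\log\phi_\theta$ are $O(\lambda)$ on $B_n$. Hence
\begin{equation}\label{eq:upper}
\Lambda_n(K)=o_{\mathrm P}(\lambda)\qquad\text{on }E\cap\{\hat k_n=K\}.
\end{equation}

\emph{Step 4: order $K+1$ gains $K\varepsilon\lambda$.} On $E$ put
\[
\theta_j'=\theta\big(\gamma(j),n^{-1/2}\gamma(t_j)\big),\qquad g'=\frac1K\sum_jr_{\theta_j'},\qquad g=\Big(1-\frac1H\Big)g'+\frac1Hr_{\theta(0)}.
\]
Then $gf^*\in\M_{K+1}$. By \eqref{eq:far}--\eqref{eq:target}, $\log g\ge-C$ at each anchor, through the last component, and $\log g\ge\log N-C$ at each target. At the other observations, replacing $g$ by $g'$ overstates the total by at most $2n/H=2\sqrt\lambda$.

Condition on which observations lie outside $B_n$ and on their values of $(J,\xi,Z)$. This fixes $g'$, and the other observations are independent with law $P(\cdot\mid B_n)$. The measure $g'P$ is a probability law, with the same representation as $P$ but with the $\theta_j'$ as centres. By \eqref{eq:level}, it gives $B_n^c$ mass at most $C/n$. Hence $P\{(g'-1)\mathbf 1_{B_n}\}\ge-C/n$.

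By \eqref{eq:Dlip}, $\|\theta_j'-\theta(\vartheta_j)\|\le C/\sqrt n$, so $|\log g'(x)|\le C(1+\|x\|)/\sqrt n$. This is at most one on $B_n$, where it follows that $\log g'\ge g'-1-\log^2g'$. By \eqref{eq:bulk}, the sum of $\log g'$ over the observations in $B_n$ has conditional mean at least $-C\lambda^{2/3}$ and conditional variance at most $C\lambda^{2/3}$. Chebyshev's inequality gives
\[
\Lambda_n(K+1)\ge K\varepsilon\lambda-o_{\mathrm P}(\lambda)\qquad\text{on }E.
\]
The event $\hat k_n=K$ requires $\Lambda_n(K+1)-\Lambda_n(K)\le c\lambda$. Since $K\varepsilon>c$, \eqref{eq:upper} gives $\mathrm P(E\cap\{\hat k_n=K\})\to0$. Also $\mathrm P(\hat k_n<K)\to0$ by Lemma \ref{lem:under}. Hence $\liminf_l\mathrm P(\hat k_{n_l}>K)>0$. \qed

\subsection*{Proof of Proposition \ref{prop:none}}

Let $x=(s_0,s,j)\in\{-1,1\}^2\times\mathbb N$ and $\T=[-1,1]$. Under $\mathfrak m$, let the three coordinates be independent, with uniform signs and with the mass of $j$ proportional to $20^{-j}$. Let $\chi:\R\to[-1,1]$ be Lipschitz with period one, equal to $0$ on $[0,0.1]$, to $1$ on $[0.2,0.3]$ and to $-1$ on $[0.4,0.5]$. Put
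\[
\phi_\theta(x)=\Big(1+\frac{\theta s_0}2\Big)\Big(1+\frac{\theta^2s\,\chi(10^j|\theta|)}{16}\Big).
\]
These densities are bounded above and away from zero. Their Lipschitz constant $C10^j$ is $\mathfrak m$-integrable. So A2--A5 hold for every $P$.

Choose increasing $n_l\ge4^l$ with $\mathrm{pen}_{2,n_l}-\mathrm{pen}_{1,n_l}\le4^{-l}$. Divide $\mathbb N$ into consecutive blocks of $n_l^2$ integers. Define $P$ like $\mathfrak m$, except that $j$ has mass $2^{-l}$ spread uniformly over block $l$. Then $P\phi_\theta=1$ for all $\theta$. So $\phi_0=1$ is a projection and $k^*=1$.

Since $\log(1+y)\le y-y^2/3$ for $|y|\le1/2$, we have $\log\phi_\theta\le\theta s_0/2-\theta^2/48$. Maximising the resulting quadratic in $\theta$ gives $\Lambda_n(1)=O_{\mathrm P}(1)$.

For $\theta\in[1/2,1]$, on the other hand,
\[
\tfrac12(\phi_\theta+\phi_{-\theta})=1+\theta^2s\,\chi(10^j\theta)/16.
\]
Setting the $(j+1)$st decimal digit of $\theta$ to $0$, $2$ or $4$ makes $\chi(10^j\theta)$ equal to $0$, $1$ or $-1$. Make it equal to the observed sign $s$ for each $j$ seen exactly once, and zero for all other $j$.

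At $n=n_l$, with probability tending to one, block $l$ receives at least $2^{-l-1}n$ observations, all with different $j$. Then $\Lambda_n(2)\ge2^{-l-1}n\log(65/64)$. With probability tending to one this exceeds $\Lambda_n(1)+4^{-l}n$, so order two is preferred to order one. \qed

\section*{Appendix B}

\subsection*{Assumptions from Nguyen and Nguyen (2025)}

Their penalties are on the scale of the average log-likelihood, so that ours correspond to $\mathrm{pen}_{k,n}=kc_n/n$.
\begin{description}
\item[A1] $P$ has a density in $\M_{k_0}\setminus\M_{k_0-1}$ for some $k_0\le\bar k$.
\item[A2, A3] The conditions of the compact model in Section 2.1.
\item[A4] $P\sup_\theta|\log\phi_\theta|<\infty$.
\item[A5] $|\phi_\theta-\phi_{\theta'}|\le L_\phi\|\theta-\theta'\|_1$, where $L_\phi+\sup_\theta\phi_\theta\le G_2$ and $\int G_2\,d\mathfrak m<\infty$.
\item[B1] $\mathrm{pen}_{k,n}\to0$ for each $k$.
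\item[B2] $n(\mathrm{pen}_{l,n}-\mathrm{pen}_{k,n})/\log n\to\infty$ whenever $k<l$.
\end{description}

\subsection*{Standard results}
\begin{description}
\item[T1] If measurable functions $g_\psi$ are uniformly bounded and are continuous in $\psi$ over a compact metric space, then $\sup_\psi|P_ng_\psi-Pg_\psi|\to0$ almost surely (van de Geer, 2000, Ch.~3).
\item[T2] (Ville.) A nonnegative supermartingale started at one ever exceeds $y>0$ with probability at most $1/y$.
\item[T3] (Bernstein.) If $Y_i$ are independent with $|Y_i|\le b$, $\mathrm EY_i\le0$ and $\mathrm EY_i^2\le v$, then $\mathrm P(\sum_{i\le j}Y_i>\sqrt{2jvx}+bx)\le e^{-x}$ for $x>0$.
\item[T4] (Auerbach.) A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
\item[T5] Any $s\ge1$ real polynomials of degree at most $D\ge1$ in $d$ variables realise at most $(8eDs)^d$ sign vectors in $\{-1,0,1\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).
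\item[T6] Let $\Phi_1,\Phi_2,\dots$ be real analytic on an open set $O\subset\R^d$, with nonempty common zero set $Z$. For each compact subset of $O$ there are $J$, $C$ and $\kappa>0$ such that $\operatorname{dist}(\psi,Z)\le C\max_{j\le J}|\Phi_j(\psi)|^\kappa$ on that subset. This combines the Noetherian property of the functions analytic near a closed ball (Frisch, 1967) with the {\L}ojasiewicz inequality (Bierstone and Milman, 1988, Thm.~6.4).
\end{description}

\section*{References}
{\small\parindent0pt\parskip3pt

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67, 5--42.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{ICML}. arXiv:2007.04470.

Chambaz, A. and Rousseau, J. (2008). Bounds for Bayesian order identification with application to mixtures. \emph{Ann. Statist.}, 36, 938--962.

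Duval, V. and Peyr\'e, G. (2015). Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.}, 15, 1315--1355.

Fraley, C. and Raftery, A. E. (2002). Model-based clustering, discriminant analysis, and density estimation. \emph{J. Amer. Statist. Assoc.}, 97, 611--631.

Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. \emph{Invent. Math.}, 4, 118--138.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory}, 59, 1115--1128. Numbering follows arXiv:1002.1280.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18, 131--148.

Keribin, C. (2000). Consistent estimation of the order of mixture models. \emph{Sankhy\=a A}, 62, 49--66.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \emph{Ann. Statist.}, 34, 837--877.

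Leroux, B. G. (1992). Consistent estimation of a mixing distribution. \emph{Ann. Statist.}, 20, 1350--1360.

Li, J. Q. (1999). \emph{Estimation of Mixture Models}. PhD thesis, Yale University.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.}, 11, 86--94.

McLachlan, G. J. and Peel, D. (2000). \emph{Finite Mixture Models}. Wiley.

Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

Nguyen, H. D. (2024). PanIC: consistent information criteria for general model selection problems. \emph{Aust. N. Z. J. Stat.}, 66. arXiv:2303.03649.

Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

Nguyen, H. D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.

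Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. \emph{J. Multivariate Anal.}, 27, 392--403.

Patilea, V. (2001). Convex models, MLE and misspecification. \emph{Ann. Statist.}, 29, 94--123.

Rose, K. (1994). A mapping approach to rate-distortion computation and analysis. \emph{IEEE Trans. Inform. Theory}, 40, 1939--1952.

Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann. Statist.}, 6, 461--464.

Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. \emph{J. Econometrics}, 71, 207--225.

van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.

Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica}, 57, 307--333.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 167--178.

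Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\par}
\end{document}
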